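\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\newcommand{\rr}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\Cy}{\mathcal C}
\newcommand{\e}{\varepsilon}
\newcommand{\sg}{\sigma}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Synchronizing Realizations of Regime-switching Jump Diffusions That Are Stable in Distribution and Nondegenerate at One Point}
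\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability in distribution is often proved by showing that two solutions driven by the same noise approach each other. This work establishes a converse. We consider a regime-switching jump diffusion with Lipschitz coefficients and bounded Lipschitz state-dependent rates. It is assumed to be stable in distribution, and to be elliptic at one point of the support of the limit law, or to have a hypoelliptic chain structure at a rest point in that support. We show that the same Markov process solves another stochastic equation, any two solutions of which converge to each other almost surely at a prescribed exponential rate. The new equation has one more Brownian motion. It differs from the given one only in an arbitrarily small ball and in one regime, and its diffusion coefficient is uniformly as close to the given one as desired. In every dimension $r\ge2$, we construct a uniformly elliptic diffusion for which the additional Brownian motion is indispensable.

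\vskip .1in\noindent{\bf Key Words.} jump diffusion, switching process, stability in distribution, synchronization, two-point motion, converse theorem.

\vskip .1in\noindent{\bf Brief Title.} Synchronizing Realizations
\end{abstract}

\section{Introduction}

Many systems that operate in a random environment have no equilibrium. Their long-run behavior can be stable in two different senses. The distribution of the state may forget the initial data, which is stability in distribution. Or the state itself may forget the initial data, so that two copies exposed to the same noise end up moving together. The latter property is called synchronization.

Together with boundedness in probability, the second property implies the first. This observation underlies the criteria of Basak, Bisi, and Ghosh \cite{BBG} and of Yuan and Mao \cite{YM} for switching diffusions. Yang and Yin \cite[Section 6]{YY} carried it over to switching jump diffusions, where the two hypotheses are labeled (P1) and (P2). Further coupling criteria can be found in \cite{CH,Shao,XZZ}. For exponential $p$-stability of an equilibrium, \cite{YY} discusses both sufficient and necessary conditions. For stability in distribution it gives only sufficient ones. It is natural to ask how far (P2) is from being necessary.

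Stability in distribution depends only on the generator. In contrast, (P2) depends on the equation chosen to realize the generator: on the square root of the diffusion matrix, and on the way a Poisson measure triggers jumps and switches. For instance, isotropic Brownian flows all have the same one-point motion, while their top Lyapunov exponents take both signs \cite{BH,LJ}; see also \cite{CGS}. The appropriate question is therefore the following. \emph{Does a system that is stable in distribution have a realization that synchronizes?}

For finite Markov chains this question belongs to the road coloring problem, solved by Trahtman \cite{Tr}; the probabilistic formulation is due to Yano and Yasutomi \cite{YaY}. For diffusions, the works \cite{Bax,FGS,New} give conditions under which a \emph{given} equation synchronizes. They require local stability of trajectories, for example a negative Lyapunov exponent, which has to be assumed or derived from special structure. Reflection coupling \cite{LR} and its hypoelliptic relatives \cite{Ken} need no such hypothesis. However, they drive one copy by a noise that depends on the position of the other, so the copies do not solve a common equation. Stabilization by noise \cite{ACW,Mao} does produce a common equation, but it changes the law of the system.

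This paper answers the question affirmatively for switching jump diffusions with Lipschitz coefficients and bounded Lipschitz rates, provided that they are nondegenerate at one point of the support of the limit law. Nondegeneracy means ellipticity or the chain condition (A3) below. Drifts with polynomially growing Lipschitz constants are allowed if the limit law has the corresponding moment. No monotonicity, gradient structure, mixing rate, or sign of a Lyapunov exponent is assumed. The new realization has one more Brownian motion and is a local modification of the given one. All of its solutions are asymptotically stable in the large, at any exponential rate fixed in advance. We also show that the number of additional Brownian motions cannot in general be reduced from one to zero. To our knowledge, these results are new even for uniformly elliptic diffusions without jumps or switching.

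To see the mechanism, consider $dX=b(X)dt+dw$ in $\rr^r$. Add a term $u(X)dw_{r+1}$, where $u_k(x)=\sqrt2\,\e K\sin(x_k/\e)$, and correct the coefficient of $dw$ by $O(\e^2)$ so that the generator is unchanged. The difference $v$ of two nearby solutions feels the noises $\sqrt2K\cos(X_k/\e)v_k\,dw_{r+1}$. For small $\e$ these act like $Kv_k\,dB_k$ with \emph{independent} Brownian motions $B_k$, and they contract $v$ at rate $K^2/2$. The use of small, rapid oscillations to prescribe a quadratic expression in the derivative goes back to Nash \cite{Nash}. We average them by the perturbed Lyapunov function method \cite{Ku}. A second construction, using the same additional Brownian motion, brings distant solutions together.

Section \ref{sec:form} gives the formulation and states the main theorem. Section \ref{sec:diag} shows that two solutions can get arbitrarily close, and Section \ref{sec:loc} shows that close solutions contract. The proof is completed in Section \ref{sec:large}. Section \ref{sec:num} concerns the number of Brownian motions. Sections \ref{sec:exm} and \ref{sec:fur} contain examples and closing remarks.

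\section{Formulation}\label{sec:form}

A prime denotes transposition, and $e_1,\dots,e_r$ is the standard basis of $\rr^r$. The letter $C$ stands for a positive constant that may change from line to line. Let $\M=\{1,\dots,m\}$, and equip $S=\rr^r\times\M$ with the metric
\[\rho((x,i),(y,j))=|x-y|+I_{\{i\ne j\}}.\]
As in \cite{YY}, we study the Markov process $Z(t)=(X(t),\alpha(t))$ with generator
\begin{equation}\label{gen}
\begin{split}
\mathcal Gf(x,i)={}&\tfrac12\tr\big(a(x,i)\nabla^2f(x,i)\big)+b(x,i)\cdot\nabla f(x,i)
+\sum_{j\ne i}q_{ij}(x)[f(x,j)-f(x,i)]\\
&+\lambda\int_\Gamma[f(x+g(x,i,\gamma),i)-f(x,i)]\pi(d\gamma).
\end{split}
\end{equation}
Here $a=\sg\sg'$ with $\sg:S\to\rr^{r\times d}$, $0\le\lambda<\infty$, $\pi$ is a probability measure, and $g$ is measurable. The following condition is in force throughout.

\begin{itemize}
\item[(A1)] There are $K_0>0$ and $\beta\ge0$ such that
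\[|b(x,i)-b(y,i)|\le K_0(1+|x|+|y|)^\beta|x-y|.\]
The functions $\sg(\cdot,i)$, $g(\cdot,i,\gamma)$, and $q_{ij}$ are Lipschitz with constant $K_0$, and $0\le q_{ij}\le K_0$ for $i\ne j$. For each $i$, the diffusion with coefficients $b(\cdot,i)$ and $\sg(\cdot,i)$ does not explode. (This is automatic if $\beta=0$.)
\end{itemize}

We use one Poisson measure for both jumps and switches. Put $L=\lambda+m^2K_0$. Fix disjoint intervals $[c_{ij},c_{ij}+K_0)\subset[\lambda,L)$ for $i\ne j$, and let $\Delta_{ij}(x)=[c_{ij},c_{ij}+q_{ij}(x))$. For $\theta\in\rr$, define
\[
F((x,i),\theta,\gamma)=
\begin{cases}
(x+g(x,i,\gamma),i),&\theta\in[0,\lambda),\\
(x,j),&\theta\in\Delta_{ij}(x),\\
(x,i),&\text{otherwise}.
\end{cases}
\]
Let $N$ be a Poisson measure on $\rr_+\times[0,2L)\times\Gamma$ with intensity $dt\,d\theta\,\pi(d\gamma)$.

\begin{defn}{\rm
A \emph{realization} of $\mathcal G$ with $\wdt d$ Brownian motions is a pair of Lipschitz functions $\wdt\sg:S\to\rr^{r\times\wdt d}$ and $s:S\to[0,L]$ with $\wdt\sg\wdt\sg'=a$. Its solution $Z^z$ with initial data $z$ is defined as follows. Between the atoms of $N$, the regime is constant and
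\begin{equation}\label{sde}
dX(t)=b(Z(t))dt+\wdt\sg(Z(t))dw(t),
\end{equation}
where $w$ is a $\wdt d$-dimensional Brownian motion independent of $N$. At an atom $(t,\theta,\gamma)$,
\begin{equation}\label{atom}
Z(t)=F\big(Z(t^-),\theta-s(Z(t^-)),\gamma\big).
\end{equation}
The same $w$ and $N$ are used for all initial data.}
\end{defn}

The usual equation corresponds to $(\sg,0)$. The function $s$ merely shifts the window through which the system reads $N$.

Consider two solutions that are in the same regime just before an atom. We call the atom a \emph{mismatch} unless the same line in the definition of $F$, with the same $j$, applies to both.

\begin{lem}\label{basic}
The law of $Z^z$ is the same for all realizations. For each realization, mismatches between $(x,i)$ and $(y,i)$ occur at a rate at most $C|x-y|$. If $\bar z\to z$, then $Z^{\bar z}\to Z^z$ in probability, uniformly on bounded time intervals. In particular, $Z^z$ and the two-point motion $(Z^z,Z^{\bar z})$ are Feller processes.
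\end{lem}

\para{Proof.} Atoms arrive at the finite rate $2L$. Between them, \eqref{sde} has a unique strong solution. Its law is determined by $a$ and $b$, and it is continuous in probability with respect to the initial data. Since $[s,s+L)\subset[0,2L)$, the transition kernel of \eqref{atom} does not depend on $s$. The endpoints of the shifted intervals are Lipschitz in $x$, which bounds the mismatch rate. Continuity now follows by induction over the atoms. \qed

\begin{defn}{\rm
The system is \emph{stable in distribution} if there is a probability measure $\nu$ such that, for every $z$, the law of $Z^z(t)$ converges weakly to $\nu$ as $t\to\infty$. It has property (P1) if $\{Z^z(t):t\ge0\}$ is tight for every $z$. A realization has property (P2) if $\rho(Z^z(t),Z^{\bar z}(t))\to0$ in probability as $t\to\infty$, uniformly for $z,\bar z$ in compact sets.}
\end{defn}

Note that our (P2) allows different initial regimes. For a system that is stable in distribution with limit $\nu$, we use two more conditions.

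\begin{itemize}
\item[(A2)] $\int_S(1+|x|)^\beta d\nu<\infty$.
\item[(A3)] There are $(x_0,i_0)\in\supp\nu$ and a splitting of the coordinates into blocks, $x=(x^1,\dots,x^n)\in\rr^{r_1}\times\dots\times\rr^{r_n}$, such that the following hold in regime $i_0$, for $x$ near $x_0$.
\begin{enumerate}[(i)]
\item The first block of rows $\sg^1$ has rank $r_1$, and $\sg^j=0$ for $j\ge2$.
\item For $j\ge2$, $b^j$ is $C^1$, depends only on $(x^{j-1},\dots,x^n)$, and vanishes at $x_0$. The matrix $A_j=(\partial b^j/\partial x^{j-1})(x_0,i_0)$ has rank $r_j$.
\end{enumerate}
\end{itemize}

Condition (A2) is void for Lipschitz drifts. With $n=1$, (A3) says only that $a$ is invertible at one point of $\supp\nu$. The case $n=2$ includes Langevin equations. For general $n$, the noise propagates through a chain of the type studied in \cite{DM}. The system may be completely degenerate away from $(x_0,i_0)$.

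\begin{thm}\label{main}
Suppose that the system is stable in distribution and that {\rm(A1)--(A3)} hold. Let $\Lambda>0$ and $\eta>0$, and let $B$ be a neighborhood of $x_0$. Then there is a realization $(\wdt\sg,s)$ with $d+1$ Brownian motions that has the following properties.
\begin{enumerate}[{\rm(i)}]
\item Outside $B\times\{i_0\}$, $\wdt\sg=(\sg,0)$ and $s=0$. Moreover, $\sup|\wdt\sg-(\sg,0)|\le\eta$, the function $s$ is smooth, and $\wdt\sg$ is $C^k$ whenever $\sg$ is.
\item For all $z,\bar z\in S$,
\begin{equation}\label{sync}
\sup_{t\ge0}e^{\Lambda t}\rho(Z^z(t),Z^{\bar z}(t))<\infty\quad\text{a.s.}
\end{equation}
In particular, the two regimes agree from some time on.
\item For every $z\in S$, the supremum in \eqref{sync} tends to $0$ in probability as $\bar z\to z$.
\end{enumerate}
\end{thm}

Until the proof is finished, we assume the hypotheses of Theorem \ref{main} and take $(x_0,i_0)=(0,1)$. We shrink $B$ to a closed ball centered at $0$, in a neighborhood of which (A3)(i) and (ii) hold. Write $x=(x^1,x^\perp)$, and identify $\rr^{r_1}$ with $\rr^{r_1}\times\{0\}$. When $n=1$, everything involving $x^\perp$ is to be omitted.

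We next describe the perturbations to be used. Let $u:\rr^r\to\rr^{r_1}$ be smooth and supported in the interior of $B$. Define $\vartheta=(\sg^1)'(\sg^1(\sg^1)')^{-1}u$ on $B\times\{1\}$, so that $\sg\vartheta=u$. We regard $u$ and $\vartheta$ as zero on the rest of $S$. If $|\vartheta|\le1/2$, put
\begin{equation}\label{pert}
\sg_u=\sg(I-\vartheta\vartheta')^{1/2}=\sg-\frac{u\vartheta'}{1+\sqrt{1-|\vartheta|^2}},
\qquad \wdt\sg=(\sg_u,u).
\end{equation}
Then $\wdt\sg\wdt\sg'=a$. We call $u$ \emph{admissible} if $|\vartheta|\le1/2$ and $\sg_u$ is Lipschitz in $x$ with constant $K_0+1$. In that case, on $B\times\{1\}$,
\begin{equation}\label{unif}
\sg_u^\perp=0,\qquad \sg_u^1(\sg_u^1)'\ge\tfrac34\,\sg^1(\sg^1)'.
\end{equation}
The correction in \eqref{pert} is quadratic in $u$. Hence a family with $\sup|u|=O(\e)$ and $\sup|\nabla u|=O(1)$ is admissible for small $\e$.

\section{Reaching the Diagonal}\label{sec:diag}

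A closed set $\K\subset S\times S$ is called \emph{invariant} if the two-point motion started in $\K$ stays in $\K$ almost surely. We first record how such sets behave under control. For a continuous function $c:[0,1]\to\rr^{d+1}$, let $\Phi_c:S\to S$ be the time-one map of $\dot x=\wdt\sg(x,i)c(t)$, with the regime held fixed. The inverse of $\Phi_c$ is a map of the same kind.

\begin{lem}\label{control}
If $\K$ is closed and invariant and $(z,\bar z)\in\K$, then $(\Phi_c(z),\Phi_c(\bar z))\in\K$.
\end{lem}

\para{Proof.} By Girsanov's theorem, there is an equivalent measure under which $w$ has drift $h^{-1}c(t/h)$ on $[0,h]$. The pair at time $h$ still belongs to $\K$ almost surely. With probability tending to one as $h\to0$, there is no atom in $[0,h]$. On the time scale $t/h$, equation \eqref{sde} reads
\[dX=\wdt\sg c\,dt+hb\,dt+\sqrt h\,\wdt\sg\,d\wdh w\]
with a Brownian motion $\wdh w$. By localization and Gronwall's inequality, the pair at time $h$ converges in law to $(\Phi_c(z),\Phi_c(\bar z))$. Since $\K$ is closed, the lemma follows. \qed

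\begin{prop}\label{diag}
There are an open set $\Omega\ni0$ whose closure lies in the interior of $B$, a smooth $u_0:\rr^r\to\rr^{r_1}$ vanishing off $\Omega$, and a smooth $s:S\to[0,L]$ supported in $B\times\{1\}$, with the following property. Let $u=\e u_0+u_1$ be admissible, where $\e>0$ and $u_1$ has compact support in $\Omega$. Then, for the realization $((\sg_u,u),s)$, every nonempty closed invariant set meets the diagonal of $S\times S$.
\end{prop}

\para{Proof.} The idea is to use the first $d$ noises to place one point inside $\Omega$ and the other outside. The last noise then moves only the first point. Undoing the first maneuver returns the second point to where it was.

\para{Step 1: Construction of $\Omega$ and $u_0$.} Put $c_*=1/(4\sqrt r)$. For $0<R_3\le R_1$, let
\[\Cy=\{x:|x^1|<R_1,\ |x^\perp|<R_3\}.\]
A \emph{leaf} is a set $\{x\in\Cy:x^\perp=\text{const}\}$. Take $R_1$ so small that $\overline\Cy$ lies in the interior of $B$.

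By \eqref{unif}, any point of a leaf can be steered in regime $1$, along a segment, to any other point of that leaf. This can be done by a control with $c_{d+1}=0$ and $\int_0^1|c|dt\le CR_1$, where $C$ does not depend on the admissible $u$. We call such a map $\Phi=\Phi_c$ a \emph{transport}. By Gronwall's inequality, we can fix $R_1$ so small that, in regime $1$, every transport satisfies
\begin{equation}\label{near}
|\Phi^{\pm1}(y)-\Phi^{\pm1}(x)-(y-x)|\le\tfrac12c_*|y-x|,\qquad x,y\in\rr^r.
\end{equation}

For each coordinate index $l>r_1$, let $\ell_l(x)=x^1-x_le_1\in\rr^{r_1}$. Choose $p_l\in\rr^{r_1}$ and $0<R_2<R_1$ so that the closed balls of radius $3R_2$ about the $p_l$ are disjoint and lie in $\{0<|x^1|<R_1\}$. Set
\[R_3=c_*R_2/4,\qquad T_l=\{x:|\ell_l(x)-p_l|\le R_2\},\qquad \Omega=\Cy\setminus\bigcup_{l>r_1}T_l.\]
Thus $\Omega$ meets each leaf in an open ball with finitely many disjoint closed balls removed, and $0\in\Omega$.

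Let $h_\Omega\ge0$ be a smooth function with $\{h_\Omega>0\}=\Omega$. Let $\Upsilon:\rr\to\rr^{r_1}$ be smooth, with $\Upsilon(0)=0$, and such that for each $k\le r_1$ it is a positive multiple of $e_k$ on a sequence of open intervals of $(0,\infty)$ tending to $0$. A sum of disjoint bumps with rapidly decreasing heights has these properties. Define $u_0=\Upsilon\circ h_\Omega$.

Approach the boundary of $\Omega$ along a segment in a leaf. Since $u_1$ vanishes near that boundary, the intermediate value theorem gives the following property.
\begin{itemize}
\item[($*$)] Let $P$ be a leaf and $k\le r_1$. Every point of the relative boundary of $\Omega\cap P$ is a limit of points of $\Omega\cap P$ near which $u$ is a positive multiple of $e_k$.
\end{itemize}
Here the boundary is taken in the affine space spanned by $P$.

\para{Step 2: Separating two points.} Let $x\in\Cy$, $\bar z\ne(x,1)$, and $k\le r_1$. We claim that there is a transport $\Phi$, moving $x$ within its leaf $P$, such that $u$ is a positive multiple of $e_k$ near $\Phi(x)$ and vanishes at $\Phi(\bar z)$.

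If the regime of $\bar z$ is not $1$, this follows from ($*$). Otherwise let $\bar z=(y,1)$, $v=y-x\ne0$, and $\bar v=\Phi(y)-\Phi(x)$. Whichever transport is used, $|\bar v-v|\le c_*|v|/2$. There are three cases.

(a) Suppose $|v^1|\ge c_*|v|$. Let $\mathbf n=v^1/|v^1|$. Then $\mathbf n\cdot\bar v^1\ge c_*|v|/2$. By ($*$), we can take $\Phi(x)$ so close to $(R_1\mathbf n,x^\perp)$ that $|\Phi(y)^1|>R_1$.

(b) Suppose $|v^1|<c_*|v|$ and $|v|\ge4R_3$. Then $|\bar v^\perp|\ge\frac58|v|>2R_3$. Hence $\Phi(y)\notin\Cy$ for every choice of $\Phi(x)\in P$.

(c) Suppose $|v^1|<c_*|v|$ and $|v|<4R_3=c_*R_2$. The largest coordinate $v_l$ of $v$ satisfies $|v_l|\ge4c_*|v|$. So $l>r_1$ and $|\ell_l(v)|\ge3c_*|v|$. With $\mathbf n=\ell_l(v)/|\ell_l(v)|$, we have $\mathbf n\cdot\ell_l(\bar v)\ge2c_*|v|$ and $|\ell_l(\bar v)|\le2|v|$. Therefore
\[|\ell_l(\bar v)-R_2\mathbf n|^2\le R_2^2-4|v|(c_*R_2-|v|)<R_2^2,\]
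and the margin does not depend on $\Phi$. By ($*$), we can take $\Phi(x)$ so close to the point of $P$ where $\ell_l=p_l-R_2\mathbf n$ that $\Phi(y)\in T_l$.

In every case $\Phi(y)\notin\Omega$, which proves the claim.

\para{Step 3: Moving one point alone.} Suppose from now on that $\K$ is nonempty, closed, invariant, and disjoint from the diagonal. We claim that for every leaf $P$ and every $\bar z$, the set
\[P_{\bar z}=\{x\in P:((x,1),\bar z)\in\K\}\]
is either empty or all of $P$.

Let $x\in P_{\bar z}$ and $k\le r_1$. Apply the transport $\Phi$ of Step 2, then the flow of $u$ for a short positive or negative time, and then $\Phi^{-1}$. The composition fixes $\bar z$. By Lemma \ref{control},
\[\Phi^{-1}(\Phi(x)+te_k)\in P_{\bar z}\quad\text{for all small }|t|.\]
By \eqref{near}, this point is within $c_*|t|/2$ of $x+te_k$. Every unit vector has a coordinate of modulus at least $4c_*$. Hence, given any $\wdh x\in P$ other than $x$, a suitable choice of $k$ and $t$ produces a point of $P_{\bar z}$ that is closer to $\wdh x$ than $x$ is.

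The set $P_{\bar z}$ is relatively closed in $P$. So any $\wdh x\in P$ that is sufficiently near a given point of $P_{\bar z}$ has a nearest point in $P_{\bar z}$. By the preceding paragraph, that nearest point is $\wdh x$ itself. Thus $P_{\bar z}$ is also open, and the claim follows. By symmetry, it holds for the second component as well.

\para{Step 4: Holding a point near $0$.} The pair $(\partial b^\perp/\partial x^\perp,\partial b^\perp/\partial x^1)$ at $(0,1)$ is controllable. Indeed, suppose a left eigenvector of the first matrix annihilates the second. Since the $A_j$ have full row rank, its blocks $2,\dots,n$ vanish one after another. Hence there is a matrix $K$ for which $0$ is an asymptotically stable equilibrium of
\[\varphi^1=K\varphi^\perp,\qquad \dot\varphi^\perp=b^\perp(\varphi,1).\]
Denote by $\varphi_x$ the solution with $\varphi^\perp(0)=x^\perp$. When $n=1$, set $\varphi_x\equiv0$.

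Choose open balls $O_3,O_2,O_1$ centered at $0$, with $O_3\subset O_2$ and $\overline{O_2}\subset O_1\subset\Cy$, as follows. For $x\in O_1$, $\varphi_x$ stays in a compact subset of $\Cy$ and tends to $0$. For $x\in O_3$, it stays in a compact subset of $O_2$. Let $s:S\to[0,L]$ be smooth, compactly supported in $O_1\times\{1\}$, and equal to $L$ on $O_2\times\{1\}$. These choices do not depend on $u$ or $\K$.

For $x\in O_1$ and $h>0$, let $X^h_x$ solve \eqref{sde} in regime $1$, ignoring the atoms, with its first block reset to $K(X^h_x)^\perp$ at the times $0,h,2h,\dots$. The coefficients are bounded on $\Cy$. A fourth moment estimate shows that, up to the exit from $\Cy$, the largest oscillation within a step in $[0,T]$ tends to $0$ in probability as $h\to0$. By Gronwall's inequality,
\begin{equation}\label{reset}
X^h_x\to\varphi_x\quad\text{uniformly on $[0,T]$, in probability.}
\end{equation}
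By Step 3, a reset within $\Cy$ never takes a pair out of $\K$.

\para{Step 5: Conclusion.} Since $(0,1)\in\supp\nu$ and the system is stable in distribution, every solution visits every neighborhood of $(0,1)$ with positive probability. Thus $\K$ contains a pair $((x,1),\bar z)$ with $x\in O_3$. Choose $T$ such that the event
\[G_1=\{Z^{\bar z}\text{ visits }O_1\times\{1\}\text{ before time }T\}\]
has positive probability. Since $s=0$ off $O_1\times\{1\}$, this event is determined by $w$ and the atoms with $\theta<L$. It is therefore independent of the event $G_2$ that no atom with $\theta\ge L$ occurs in $[0,T]$. So $P(G_1\cap G_2)>0$.

On $G_2$, no atom in $[0,T]$ affects a solution located in $O_2\times\{1\}$. By \eqref{reset}, for small $h$ there is positive probability that $G_1\cap G_2$ occurs and $X^h_x$ stays in $O_2$ up to time $T$. On this event, the pair $((X^h_x,1),Z^{\bar z})$ follows the two-point motion between resets, and so it remains in $\K$ almost surely. Consequently, $\K$ contains a pair $((x_1,1),(x_2,1))$ with $x_1,x_2\in O_1$.

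Now reset both components, on the event that $[0,T]$ contains no atom at all. By \eqref{reset} and closedness, $((\varphi_{x_1}(T),1),(\varphi_{x_2}(T),1))\in\K$ for every $T$. Letting $T\to\infty$ gives $((0,1),(0,1))\in\K$, a contradiction. \qed

\section{Contraction Near the Diagonal}\label{sec:loc}

We now construct $u_1$. We begin with a linear model. Let $A$ be the $r\times r$ matrix whose only nonzero blocks are the $A_j$, placed in the positions $(j,j-1)$.

\begin{lem}\label{model}
There are $\xi_1,\dots,\xi_{r_1}\in\rr^r$ with $\xi_k^1\ne0$, a constant $c_0>0$, and $U_0\in C^\infty(\rr^r\setminus\{0\})$ such that $U_0(tv)=U_0(v)+\ln t$ for $t>0$ and
\begin{equation}\label{U0}
\nabla U_0(v)\cdot Av+\frac12\sum_{k=1}^{r_1}(\xi_k\cdot v)^2\partial_k^2U_0(v)\le-2c_0,\qquad v\ne0.
\end{equation}
\end{lem}

\para{Proof.} Write $(Av)^\perp=A_\perp v^\perp+A_*v^1$. As in Step 4 above, $(A_\perp,A_*)$ is controllable. Choose $K_1$ such that $H=A_\perp+A_*K_1$ is Hurwitz, and a norm with $\|e^{tH}\|\le e^{-ct}$ for some $c>0$.

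Put $y=v^1-K_1v^\perp$. For $h\in(0,1]$, define $\xi_k$ by $\xi_k\cdot v=h^{-1/2}y_k$. The operator in \eqref{U0} generates
\[dv=Av\,dt+\sum_ke_k(\xi_k\cdot v)dB_k,\]
where the $B_k$ are independent Brownian motions. Equivalently,
\[dv^\perp=(Hv^\perp+A_*y)dt,\qquad dy=-K_1(Hv^\perp+A_*y)dt+h^{-1/2}\diag(y)dB.\]
Let $G(t)=\diag\big(\exp(h^{-1/2}B_k(t)-t/(2h))\big)$. Gronwall's inequality in $L^2$, on the time scale $t/h$, gives
\[E|y(t)-G(t)y(0)|\le Ch|v(0)|,\qquad 0\le t\le h,\]
with $C$ independent of $h$. It follows that
\[E\|v^\perp(h)-e^{hH}v^\perp(0)\|\le Ch\big(|y(0)|+h|v^\perp(0)|\big).\]

Set $W_1=\sum_k|y_k|^{3/4}$ and $W_2=\|v^\perp\|^{3/4}$. The function $t^{3/4}$ is subadditive and concave, and $EG_{kk}(h)^{3/4}=e^{-3/32}$. Hence
\begin{align*}
EW_1(h)&\le(e^{-3/32}+Ch^{3/4})W_1(0)+Ch^{3/4}W_2(0),\\
EW_2(h)&\le(e^{-3ch/4}+Ch^{3/2})W_2(0)+Ch^{3/4}W_1(0).
\end{align*}
For $W=h^{1/2}W_1+W_2$, this yields
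\[EW(h)\le(e^{-3/32}+Ch^{1/4})h^{1/2}W_1(0)+(e^{-3ch/4}+Ch^{5/4})W_2(0).\]
Fix $h$ so small that both factors in parentheses are less than one. By iteration and Jensen's inequality, there is $T$ such that $E\ln|v(T)|\le\ln|v(0)|-1$ for all $v(0)\ne0$.

Following the classical converse Lyapunov construction \cite{Kh}, which also appears in \cite[Section 5]{YY}, define
\[U_0(v)=\frac1T\int_0^TE\ln|\Psi(t)v|\,dt,\]
where $\Psi$ is the fundamental matrix of the linear equation. Both $\Psi$ and $\Psi^{-1}$ have moments of all orders, bounded on $[0,T]$, so $U_0$ is smooth off $0$. By the backward equation, the left side of \eqref{U0} equals $(E\ln|\Psi(T)v|-\ln|v|)/T\le-1/T$. \qed

\medskip
For two solutions at $(x,i)$ and $(x+v,i)$, write $\delta b=b(x+v,i)-b(x,i)$, and similarly for other functions. Between atoms, $(x,v)$ has the generator
\begin{equation}\label{A}
\A=b\cdot\nabla_x+\delta b\cdot\nabla_v+\frac12\sum_{l=1}^{d+1}\big(\wdt\sg_l\cdot\nabla_x+\delta\wdt\sg_l\cdot\nabla_v\big)^2 .
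\end{equation}
Here $\wdt\sg_l$ is the $l$th column of $\wdt\sg$, and the coefficients are not differentiated when the squares are expanded.

Choose an open ball $B_*$ centered at $0$, with closure in $\Omega$, so small that
\begin{equation}\label{freeze}
|\nabla U_0(v)\cdot(A(x)-A)v|\le c_0,\qquad x\in B_*,\ v\ne0.
\end{equation}
Here $A(x)$ is formed like $A$ from the matrices $(\partial b^j/\partial x^{j-1})(x,1)$. Fix a smooth $\chi:\rr^r\to[0,1]$ that has compact support in $B_*$ and equals $1$ near $0$.

\begin{lem}\label{lyap}
There is a constant $C_1$ with the following property. For every $M\ge1$ and all sufficiently small $\e$, depending on $M$, there are an admissible $u=\e u_0+u_1$ and a smooth function $\wdh U(x,i,v)$, $v\ne0$, such that $\supp u_1\subset\supp\chi$, $\sup|u|=O(\e)$, and
\begin{align}
|\wdh U(x,i,v)-\ln|v||&\le C_1M,\label{Ub}\\
\A\wdh U(x,i,v)&\le C_1\big(M^2+(1+|x|)^\beta\big)-\tfrac12c_0e^{M\chi(x)}I_{\{i=1\}}
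\quad\text{for }0<|v|\le\e^2.\label{Ud}
\end{align}
Moreover, the functions $(\wdt\sg_l\cdot\nabla_x+\delta\wdt\sg_l\cdot\nabla_v)\wdh U$ are bounded.
\end{lem}

\para{Proof.} In this proof, $C$ is independent of $M$, $\e$, and the admissible $u$. Constants implicit in $O(\e)$ may depend on $M$. Put
\[\kappa=e^{M\chi},\qquad D(x)=\diag\big(I_{r_1},\kappa I_{r_2},\dots,\kappa^{n-1}I_{r_n}\big),\qquad \wdh v=D(x)v.\]
Define $U(x,1,v)=U_0(\wdh v)$, and $U(x,i,v)=U_0(v)$ for $i\ne1$. Write $\A=\A_0+\A_1$, where $\A_1$ is the term $l=d+1$ in \eqref{A}. We repeatedly use $|\nabla^kU_0(v)|\le C|v|^{-k}$ for $k=1,2$.

\para{Step 1: The original noises and the drift.} If $i\ne1$ or $x\notin\supp\chi$, then $U=U_0(v)$ locally, and $\A_0U\le C(1+|x|)^\beta$ for $|v|\le1$.

Let $i=1$, $x\in\supp\chi$, and $x+v\in B_*$. By \eqref{unif}, $D\,\delta\sg_u=\delta\sg_u$, and its norm is at most $C|v|\le C|\wdh v|$. For $j\ge2$, $b^j$ depends only on the blocks $j-1,\dots,n$. Also, $\kappa^{j-1}|v^l|\le|\wdh v|$ for $l\ge j$. Therefore
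\[\Big|D\,\delta b-\kappa\int_0^1A(x+tv)\wdh v\,dt\Big|\le C|\wdh v|.\]
The first and second derivatives of $\wdh v$ in $x$ are bounded by $CM|\wdh v|$ and $CM^2|\wdh v|$, respectively. Using \eqref{freeze}, we obtain
\begin{equation}\label{A0}
\A_0U\le\kappa\big(\nabla U_0(\wdh v)\cdot A\wdh v+c_0\big)+CM^2 .
\end{equation}

\para{Step 2: The term to be produced.} In regime $1$, let
\[\Theta(x,v)=\frac12(\sqrt\kappa-1)^2\sum_{k=1}^{r_1}(D(x)\xi_k\cdot v)^2\,\partial^2_{v_k}U .\]
In the other regimes, let $\Theta=0$. Note that $D\xi_k\cdot v=\xi_k\cdot\wdh v$ and $\partial_{v_k}^2U=\partial_k^2U_0(\wdh v)$ for $k\le r_1$. Wherever \eqref{A0} applies, \eqref{U0} gives $\A_0U+\Theta\le-c_0\kappa+C\sqrt\kappa+CM^2$. Thus, for all $(x,i)$ and all small $v\ne0$,
\begin{equation}\label{target}
\A_0U+\Theta\le C\big(M^2+(1+|x|)^\beta\big)-\tfrac12c_0\kappa I_{\{i=1\}}.
\end{equation}

Take finitely many smooth functions with small supports whose squares add up to $1$ on $\supp\chi$. On each support, replace $D(x)\xi_k$ by its value at one point. After relabeling, we obtain smooth functions $\psi_k$ supported in $\supp\chi$, constant vectors $\zeta_k$ with $\zeta_k^1\ne0$, and directions $\wdh e_k\in\{e_1,\dots,e_{r_1}\}$, for $1\le k\le J$, such that in regime $1$
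\begin{equation}\label{approx}
\Big|\Theta-\frac12\sum_{k=1}^J\psi_k^2(\zeta_k\cdot v)^2\,\nabla_v^2U[\wdh e_k,\wdh e_k]\Big|\le1 .
\end{equation}
This is possible by uniform continuity, since both expressions are homogeneous of degree zero in $v$.

\para{Step 3: The oscillations.} Choose $\omega_k>0$ such that the numbers $\omega_k|\zeta_k^1|$ are distinct, and define
\[u_1(x)=\sqrt2\,\e\sum_{k=1}^J\frac{\psi_k(x)}{\omega_k}\sin\Big(\frac{\omega_k\zeta_k\cdot x}{\e}\Big)\wdh e_k .\]
The function $u=\e u_0+u_1$ and its first two derivatives are $O(\e)$, $O(1)$, and $O(1/\e)$. So $u$ is admissible for small $\e$. For $|v|\le\e^2$, Taylor's formula gives
\[\delta u=\sqrt2\sum_k\psi_k(x)\cos\Big(\frac{\omega_k\zeta_k\cdot x}{\e}\Big)(\zeta_k\cdot v)\wdh e_k+O(\e|v|).\]
In regime $1$, we have $\A_1U=\frac12\nabla_v^2U[\delta u,\delta u]+O(\e)$. Expanding the products of cosines leads to
\begin{equation}\label{A1}
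\A_1U=\frac12\sum_k\psi_k^2(\zeta_k\cdot v)^2\,\nabla_v^2U[\wdh e_k,\wdh e_k]
+\sum_\zeta\cos\Big(\frac{\zeta\cdot x}{\e}\Big)G_\zeta(x,v)+O(\e).
\end{equation}
Here $\zeta$ runs over the vectors $\omega_k\zeta_k+\omega_l\zeta_l$ and, for $k\ne l$, the vectors $\omega_k\zeta_k-\omega_l\zeta_l$. Each of them has $\zeta^1\ne0$. The functions $G_\zeta$ are smooth, independent of $\e$, homogeneous of degree zero in $v$, and zero for $x\notin\supp\chi$.

\para{Step 4: The corrector.} On $B$, the function $\zeta'a(x,1)\zeta$ is continuous and positive. Approximating its reciprocal by a smooth function, we find functions $H_\zeta$, with the properties just listed for $G_\zeta$, such that
\[\sum_\zeta\big|G_\zeta-\tfrac12(\zeta'a\zeta)H_\zeta\big|\le1.\]
Define
\[\wdh U=U+\e^2I_{\{i=1\}}\sum_\zeta\cos\Big(\frac{\zeta\cdot x}{\e}\Big)H_\zeta(x,v).\]
The diffusion matrix of the $x$-component is exactly $a$, and $\delta\wdt\sg=O(|v|)$ uniformly in $\e$. Therefore, in regime $1$,
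\[\A(\wdh U-U)=-\frac12\sum_\zeta(\zeta'a\zeta)\cos\Big(\frac{\zeta\cdot x}{\e}\Big)H_\zeta+O(\e).\]
Together with \eqref{approx} and \eqref{A1}, this gives $\A\wdh U\le\A_0U+\Theta+3$ for small $\e$. Now \eqref{Ud} follows from \eqref{target}. The bound \eqref{Ub} follows from $|v|\le|\wdh v|\le e^{(n-1)M}|v|$. Finally, $\nabla_x\wdh U$ is bounded and vanishes for $x\notin\supp\chi$, and $|v||\nabla_v\wdh U|$ is bounded. This proves the last assertion. \qed

\medskip
We can now fix the realization. By (A1) and \eqref{Ub}, an atom that is not a mismatch increases $\wdh U$ by at most
\[J_M=2C_1M+\ln(1+K_0).\]
Define
\begin{equation}\label{f}
f(x,i)=C_1\big(M^2+(1+|x|)^\beta\big)+4LJ_M+1-\tfrac12c_0e^{M\chi(x)}I_{\{i=1\}}.
\end{equation}
Since $(0,1)\in\supp\nu$, the set $\{\chi=1\}\times\{1\}$ has positive $\nu$-measure. In view of (A2), we can fix $M$ so large that
\begin{equation}\label{neg}
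\int f\,d\nu<-\Lambda .
\end{equation}
Then fix $\e$ so small that Lemma \ref{lyap} applies and $\sup|\wdt\sg-(\sg,0)|\le\eta$. Take $s$ from Proposition \ref{diag}. This realization satisfies assertion (i) of Theorem \ref{main}.

Call $z\in S$ \emph{typical} if $t^{-1}\int_0^tf(Z^z(t_1))dt_1\to\int f\,d\nu$ almost surely.

\begin{prop}\label{local}
If $z$ is typical, then $\sup_{t\ge0}e^{\Lambda t}\rho(Z^z(t),Z^{\bar z}(t))\to0$ in probability as $\bar z\to z$.
\end{prop}

\para{Proof.} We may assume that $z$ and $\bar z$ have the same regime. Let $v=X^{\bar z}-X^z$. Let $\tau_1$ be the time of the first mismatch, and let $\tau_2=\inf\{t:|v(t)|>\e^2\}$.

Put $V=e^{p\wdh U}$, with $V=0$ for $v=0$. Choose $p>0$ so small that $pJ_M\le1$ and
\[\frac p2\sum_l\big((\wdt\sg_l\cdot\nabla_x+\delta\wdt\sg_l\cdot\nabla_v)\wdh U\big)^2\le1 .\]
Then $\A V\le p(\A\wdh U+1)V$. The atoms that are not mismatches contribute at most $2L(e^{pJ_M}-1)V\le4LpJ_MV$ to the drift of $V$.

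Between atoms, a nonzero $v$ does not reach $0$, because the coefficients are locally Lipschitz. If an atom sends $v$ to $0$ before $\tau_1$, the two solutions agree from then on. By It\^o's formula, \eqref{Ud}, and \eqref{f}, the process
\[Y(t)=I_{\{t<\tau_1\}}V(Z^z(t),v(t))\exp\Big(-p\int_0^tf(Z^z(t_1))dt_1\Big),\]
stopped at $\tau_2$, is thus a nonnegative local supermartingale, and hence a supermartingale.

Let $\delta>0$. With probability at least $1-\delta$, the stopped process never exceeds $Y(0)/\delta$. Since $z$ is typical, \eqref{neg} provides a constant $R$ such that, with probability at least $1-\delta$,
\[\int_0^tf(Z^z(t_1))dt_1\le R-\Lambda t\quad\text{for all }t\ge0.\]
On the intersection of these two events, \eqref{Ub} gives
\begin{equation}\label{decay}
|v(t)|\le C_\delta|v(0)|e^{-\Lambda t}\qquad\text{for }t<\tau_1,\ t\le\tau_2,
\end{equation}
where $C_\delta$ does not depend on $\bar z$. If $C_\delta|v(0)|<\e^2$, this excludes $\tau_2<\tau_1$. So \eqref{decay} then holds for all $t<\tau_1$.

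By Lemma \ref{basic} and the compensation formula,
\[P\big\{\tau_1<\infty,\ |v(\tau_1^-)|\le C_\delta|v(0)|e^{-\Lambda\tau_1}\big\}\le CC_\delta|v(0)|/\Lambda .\]
Thus, with probability at least $1-2\delta-CC_\delta|v(0)|/\Lambda$, no mismatch ever occurs and \eqref{decay} holds for all $t$. Let $\bar z\to z$ and then $\delta\to0$. \qed

\section{Synchronization in the Large}\label{sec:large}

It remains to combine local stability with accessibility of the diagonal. Arguments of this kind are familiar for random dynamical systems; compare \cite{Bax,FGS,New}.

\para{Proof of Theorem \ref{main}.} By the Feller property and stability in distribution, $\nu$ is the unique invariant probability measure. So it is ergodic, and by Birkhoff's theorem there is a typical point $z_*\in\supp\nu$.

Let $H(z,\bar z)$ be the probability of the event in \eqref{sync}. By Proposition \ref{local}, there is an open neighborhood $O$ of $z_*$ with $H(z_*,z)\ge3/4$ for $z\in O$. All solutions are driven by the same noise, so the triangle inequality gives $H\ge1/2$ on $O\times O$. Define
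\[h_O(z,\bar z)=\sup_{t\ge0}P\{(Z^z(t),Z^{\bar z}(t))\in O\times O\}.\]
By the Markov property, $H\ge h_O/2$. By Lemma \ref{basic}, $h_O$ is lower semicontinuous.

The set $\K=\{h_O=0\}$ is therefore closed. It consists of the pairs from which $O\times O$ is almost surely never visited, so it is invariant. It misses the diagonal, since $h_O(z,z)\ge\nu(O)>0$. Proposition \ref{diag} shows that $\K$ is empty. Consequently, $H$ is bounded away from zero on every compact set.

Fix $z$ and $\bar z$. The event in \eqref{sync} is invariant under time shifts. By L\'evy's zero-one law, $H(Z^z(k),Z^{\bar z}(k))$ converges almost surely to its indicator as $k\to\infty$ through the integers. Hence, almost surely on the complement of that event, the pair $(Z^z(k),Z^{\bar z}(k))$ eventually stays outside every compact set. Both marginals are tight, so the complement has probability zero. This proves (ii).

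Now apply (ii) with $\bar z=z_*$. By \eqref{f},
\[|f(Z^z(t))-f(Z^{z_*}(t))|=o(1)(1+|X^{z_*}(t)|)^\beta\quad\text{a.s. as }t\to\infty.\]
The time averages of $(1+|X^{z_*}|)^\beta$ are bounded, because $z_*$ is typical and $f-C_1(1+|x|)^\beta$ is bounded. Hence every $z$ is typical, and (iii) follows from Proposition \ref{local}. \qed

\medskip
The sufficient condition recalled in the introduction now becomes a characterization.

\begin{cor}\label{iff}
Assume {\rm(A1)} with $\beta=0$. Suppose that {\rm(A3)(i)} and {\rm(ii)} hold at a point $(x_0,i_0)$, every neighborhood of which is visited with positive probability from every initial state. Then the system is stable in distribution if and only if it has {\rm(P1)} and some realization has {\rm(P2)}.
\end{cor}

\para{Proof.} Suppose that the system is stable in distribution. Then (P1) holds. The support of $\nu$ is closed and invariant for $Z$, so it contains $(x_0,i_0)$, and Theorem \ref{main} applies. Assertion (ii) gives convergence in probability for each pair. Assertion (iii) and a finite covering make the convergence uniform on compact sets.

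Conversely, (P1) and the Feller property give an invariant probability measure $\nu$. For bounded Lipschitz $\phi$, (P2) and dominated convergence yield
\[\Big|E\phi(Z^z(t))-\int\phi\,d\nu\Big|\le\int E|\phi(Z^z(t))-\phi(Z^{\bar z}(t))|\,\nu(d\bar z)\to0 .\]
This is stability in distribution. \qed

\begin{cor}
In the setting of Theorem {\rm\ref{main}}, extend the noise to negative times. Let $Z^z_{-T}$ be the solution of the new realization started from $z$ at time $-T$. As $T\to\infty$, $Z^z_{-T}(0)$ converges in probability. The limit has law $\nu$, does not depend on $z$, and is a function of the past noise alone.
\end{cor}

\para{Proof.} For $T_1>T$, the variable $Z^z_{-T_1}(-T)$ is independent of the noise after time $-T$. These variables form a tight family by (P1). As in the preceding proof, the realization has (P2). So $Z^z_{-T}(0)$ is Cauchy in probability, and the limit does not depend on $z$. Its law is $\nu$ by stability in distribution. \qed

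\section{The Number of Brownian Motions}\label{sec:num}

A uniformly elliptic diffusion in $\rr^r$ with bounded Lipschitz coefficients can be realized with $r$ Brownian motions. If it is stable in distribution, Theorem \ref{main} synchronizes it with $r+1$. We show that this count is optimal.

\begin{thm}\label{sharp}
For every $r\ge2$, there is a uniformly elliptic diffusion in $\rr^r$ with the following properties. Its coefficients are smooth and bounded together with all their derivatives, and it is stable in distribution. There is $c>0$ such that, for every realization with $r$ Brownian motions and all $x\ne y$,
\[\liminf_{T\to\infty}\frac1T\int_0^TE\big(|X^x(t)-X^y(t)|\wedge1\big)dt\ge c.\]
In particular, no such realization has {\rm(P2)}.
\end{thm}

\para{Proof.} We take $a=\varsigma I$ and $b=\frac12\varsigma\nabla W$, with scalar functions $\varsigma$ and $W$. The generator is $\frac12\varsigma e^{-W}\nabla\cdot(e^W\nabla)$, so $e^W\varsigma^{-1}dx$ is an invariant measure. Let $f_0(x)$ be the smallest eigenvalue of the symmetric part of $\nabla b(x)$. We first arrange that $f_0$ has positive mean.

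Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$. For $M>1$, let $\varsigma_0:[0,\infty)\to[1,M]$ be smooth, equal to $1$ on $[0,1/4]$, and equal to $M$ on $[1/2,\infty)$. Define a \emph{cell} on the unit ball by
\[\varsigma(x)=\varsigma_0(|x|),\qquad W(x)=-\int_{|x|}^1\frac{2t\phi(t)}{\varsigma_0(t)}dt\in[-1,0].\]
Here $b(x)=\phi(|x|)x$ does not depend on $M$, and $f_0=1$ for $|x|\le1/2$. Thus
\[\int_{|x|\le1}f_0e^W\varsigma^{-1}dx\ge e^{-1}\operatorname{vol}\{|x|\le1/4\}-C/M .\]
Fix $M$ so that the right side is positive.

For large $R$, place a translate of the cell at each point of $3\mathbb Z^r$ of norm at most $R-1$. Outside the cells, put $\varsigma=M$ and $W(x)=-\phi_1(|x|-R)$. Here $\phi_1$ is smooth, vanishes on $(-\infty,0]$, and satisfies $\phi_1(t)=t$ for $t\ge1$. The coefficients have the stated regularity, and the invariant measure is finite. Being elliptic and nonexplosive, the diffusion converges in law from every point to the normalized measure $\nu$; see \cite[Chapter 4]{Kh}.

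The cells contribute at least a positive multiple of $R^r$ to $\int f_0e^W\varsigma^{-1}dx$. The rest of the ball $\{|x|\le R\}$ contributes zero, and its exterior contributes $O(R^{r-1})$. So we can fix $R$ with $\int f_0\,d\nu>0$.

Now let $\wdt\sg$ be a Lipschitz $r\times r$ matrix function with $\wdt\sg\wdt\sg'=\varsigma I$. Then $\wdt\sg=\sqrt\varsigma\,O$, where $O$ is continuous and orthogonal, and so has constant determinant. For $\Sigma=\wdt\sg(y)-\wdt\sg(x)$, we have
\[\Sigma\Sigma'=(\varsigma(x)+\varsigma(y))I-\sqrt{\varsigma(x)\varsigma(y)}\,(J+J'),\qquad J=O(y)O(x)'\in SO(r).\]
The nonreal eigenvalues of $J$ come in conjugate pairs, and $-1$ has even multiplicity. As $r\ge2$, the smallest eigenvalue of $J+J'$ is therefore multiple. Hence
\begin{equation}\label{pair}
\tr(\Sigma\Sigma')\ge2\,v'\Sigma\Sigma'v/|v|^2\qquad\text{for all }v\ne0.
\end{equation}

Let $v=X^y-X^x$, which never vanishes. In It\^o's formula for $\ln|v|$, the second-order term is nonnegative by \eqref{pair}, and the stochastic integral has a bounded integrand. The first-order term is at least $f_0(X^x)-C(|v|\wedge1)$, where $C$ depends only on $b$. Thus
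\[E\ln|v(T)|\ge\ln|y-x|+\int_0^TEf_0(X^x(t))dt-C\int_0^TE(|v(t)|\wedge1)dt .\]
The coefficients are bounded, so $E\ln|v(T)|\le\ln E|v(T)|\le O(\ln T)$. Dividing by $T$ gives the assertion with $c=C^{-1}\int f_0\,d\nu$. \qed

\section{Examples}\label{sec:exm}

\begin{exm}{\rm
Consider the Lorenz system in $\rr^3$, with positive parameters and independent additive noises of any positive intensity in the three coordinates. Condition (A1) holds with $\beta=1$. Ellipticity and the usual quadratic Lyapunov function show that the system is stable in distribution and that $\nu$ has a finite second moment. Condition (A3) holds with $n=1$.

By Theorem \ref{main}, the same process solves an equation with smooth coefficients and four Brownian motions, any two solutions of which converge together exponentially fast. The noise remains additive outside an arbitrarily small ball. No information about the Lyapunov exponents of the original equation is needed.}
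\end{exm}

\begin{exm}{\rm
Let $x^1,x^2\in\rr^d$ be the velocity and position of a particle subject to a switching force and random impulses:
\[dX^1=b^1(X,\alpha)dt+\sg^1(X,\alpha)dw+\text{jumps},\qquad dX^2=X^1dt.\]
Suppose that (A1) holds with $\beta=0$ and that the system is stable in distribution. The diffusion matrix is singular everywhere. Nevertheless, (A3) holds with $n=2$ and $A_2=I$ as soon as $\supp\nu$ contains one state of zero velocity at which $\sg^1$ is invertible. The noise may be absent in all other regimes. The synchronizing realization still has Brownian noise in the velocity only.}
\end{exm}

\section{Further Remarks}\label{sec:fur}

Under (A1)--(A3), stability in distribution can always be exhibited as almost sure exponential stability of the solutions of a suitable equation. For this class of systems, a failure of (P2) reflects the choice of the equation and not the Markov process. In particular, the generator places no bound on the attainable almost sure rate.

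Three limitations should be noted. First, the null set in \eqref{sync} depends on the pair of initial data, and we do not assert that entire compact sets shrink to a point. Second, we give no moment bound for the supremum in \eqref{sync}, so $\Lambda$ is not a rate of convergence in law. Third, the proof uses the chain structure and the rest point in (A3). It does not cover general H\"ormander systems or systems without Brownian noise. It would be of interest to determine which of those have a synchronizing realization.

\end{document}
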